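# Safe Rules for Sequences of Committees: Utilitarian or Egalitarian

Claude

*Autonomous unpublished manuscript*

**Abstract.** Böhm, Bredereck, and Fluschnik proposed five properties for rules that elect sequences of committees. Four of them hold for both the sum rule and the leximin rule: safe concatenation, sub-consistency, Pareto efficiency, and independent groups. We ask whether a compromise between the two rules can have these properties too. For anonymous and neutral rules the answer is no, once either of the first two properties is taken in its strong form. Every such rule always maximizes the sum of the agents' scores, or always maximizes their minimum. None of the assumptions can be dropped. Without Pareto efficiency, the rule shortlists committees level by level, and some winner maximizes the minimum score over the shortlists. We also determine, on elections without all-zero ballots, all rules that treat equal score histograms alike and satisfy safe concatenation, Pareto efficiency, and independent groups. Among these, only leximin has the fifth property, safe union.

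## 1 Prologue

A group that takes several decisions can aim for a high total satisfaction, or it can protect its least satisfied member. Many groups would prefer something in between. Böhm, Bredereck, and Fluschnik [1] study such decisions in the following model, in which we exclude committees of size zero.

**Definition 1.** An *election* $E$ has a nonempty finite set of agents and $\tau\ge1$ *levels*. Level $t$ has a finite candidate set $C_t$, a committee size $1\le k_t\le|C_t|$, and utilities $u_t(a,c)\in\mathbb N_0$. A *sequence* $X=(X_1,\dots,X_\tau)$ selects a committee $X_t\subseteq C_t$ of size $k_t$ on each level. It gives agent $a$ the *score* $s_a(X)=\sum_t\sum_{c\in X_t}u_t(a,c)$.

Their comparison of six rules [1, Table 2] has a curious feature. The two rules with the most properties are the two extremes: leximin and the sum rule, which they include only as a benchmark. In particular, both are *safe under concatenation*. Deciding two agendas together can always serve the worst-off agent as well as deciding them separately. Is there a reason why the extremes do best?

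**Example 1.** Ann and Bo choose a Saturday trip. The options $x,y,z$ give them scores $(1,13)$, $(3,8)$, and $(4,4)$. The sum rule picks $x$, and leximin picks $z$. As a compromise they maximize the product of their scores, which picks $y$. Sunday offers a single option, worth $(6,0)$, so the weekend ends at $(9,8)$. Had they planned both days at once, the product would have picked $x$ and given $(7,13)$. Joint planning would have lowered the minimum score. ◁

We show that, under standard assumptions, every compromise has this defect.

**Our Contributions.** Call a rule *regular* if it is anonymous and neutral and satisfies Independent Groups, Safe Concatenation, and Sub-Consistency, with at least one of the last two in its strong form (Section 4).

- Every regular rule computes a shortlist of committees for each level from that level alone. Its winners use only shortlisted committees, and some winner has the largest minimum score that the shortlists allow. We characterize the shortlists that occur (Theorem 1).
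- Our main result is that a regular, Pareto efficient rule always maximizes the sum or always maximizes the minimum. Safe Union holds exactly in the second case. Under Consistency, the second case even forces the discrimin criterion (Theorem 2). Each assumption of the dichotomy is needed (Proposition 1).
- For rules that treat equal score histograms alike, we obtain a complete list using only the original forms of the properties. It yields a characterization of leximin on elections without all-zero ballots (Theorem 3).

| Assumptions | Conclusion |
|---|---|
| regular | some winner is maximin over level-wise shortlists |
| regular, Pareto efficient | refines the sum rule or the maximin rule |
| anonymous, neutral, all five properties, Consistency | refines discrimin |
| Histogram Indifference, Pareto Efficiency, Independent Groups, Safe Concatenation | is leximin, or the sum rule with truncated leximin tie-breaking† |
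| the same, and Safe Union | is leximin† |

*Table 1: Overview (†: on elections without all-zero ballots).*

The theorems also hold for rules defined only on approval ballots (Remark 1). The statement marked ★ is proved in the appendix.

**Related Work.** The model goes back to Deltl, Fluschnik, and Bredereck [2]. The five properties are from [1], where they are checked rule by rule. Lackner and Maly [7] study axioms for online sequences of decisions.

The closest results are two classical joint characterizations. Deschamps and Gevers [3] obtain leximin and the weakly utilitarian rules. Their assumptions include a social ordering, independence of irrelevant alternatives, separability, and invariance under common affine transformations. Myerson [9] considers choice from comprehensive convex sets of utility vectors. He shows that Pareto optimality, independence of irrelevant alternatives, and a concavity condition force utilitarian or egalitarian choice. His concavity resembles Safe Concatenation, but it protects every agent and not just the minimum.

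Both results work with rules that see only utility vectors. Theorems 1 and 2 allow a rule to inspect whole ballots and the order of the levels. They assume no ordering of outcomes, no independence of irrelevant alternatives, no scale invariance, and no continuity. They do use variable sets of agents and levels, so they are logically incomparable with the classical theorems.

Consistency underlies Young's characterization of scoring rules [10] and its counterparts for approval-based committees [4, 8], which also assume continuity. From this literature we borrow the device of cancelling an electorate against its permuted copies. For discrimin, see Dubois, Fargier, and Prade [5] and the axiomatization by Fortemps and Pirlot [6].

## 2 Preliminaries

Agents come from an infinite pool. The *frame* of an election is its list of candidate sets and committee sizes. An agent's *ballot* is the list of all its utilities, and the agent is *idle* if they are all zero. We regard candidates on different levels as distinct, so a sequence can be read as the set of its members. An agent *approves* a set if it has utility 1 on the set and 0 elsewhere.

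We write $\min(E,X)$ and $\operatorname{sum}(E,X)$ for the minimum and the sum of the scores. Entry $i\ge0$ of the *histogram* $\operatorname{hist}(E,X)$ counts the agents with score $i$.

We combine elections in three ways.

- $E\circ F$ concatenates the levels of two elections with the same agents. The $m$-fold concatenation of $E$ is $E^m$. We use the same notation for sequences.
- $E+F$ unites disjoint agent sets on the same frame. A summand may be empty.
- $E\oplus F$ unites disjoint agent sets and concatenates the levels. Each agent has utility zero on the other election's levels.

To *pad* an election is to add levels on which all its agents have utility zero. A sequence $W$ *extends* a sequence $Y$ for some of its levels if it equals $Y$ on those levels.

A *bonus block* is an election in which every level has one candidate. An agent has *bonus* $b$ if it approves $b$ of these candidates. Since a bonus block $B$ has only one sequence, we identify the sequences of $E$, $E\circ B$, and $B\circ E$.

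## 3 Central Rules

A *rule* $R$ maps each election to a nonempty set of sequences, its *winners*. It *refines* $R'$ if $R(E)\subseteq R'(E)$ for every $E$.

**Sum Rules.** The rule $R_\Sigma$ maximizes the sum. For $r\in\mathbb N_0\cup\{\infty\}$, the rule $R_{\Sigma,r}$ selects those winners of $R_\Sigma$ whose first $r$ histogram entries are lexicographically smallest. Thus $R_{\Sigma,0}=R_\Sigma$.

**Egalitarian Rules.** The maximin rule $R_{\rm A}$ maximizes the minimum. The leximin rule $R_{\rm lex}$ lexicographically minimizes the histogram.

For sequences $X,Y$, let $D$ be the set of agents whose two scores differ. Say that $Y$ *beats* $X$ if $D\neq\emptyset$ and $\min_{a\in D}s_a(Y)>\min_{a\in D}s_a(X)$. The discrimin rule $R_{\rm dis}$ selects the unbeaten sequences.

We have $R_{\rm lex}(E)\subseteq R_{\rm dis}(E)\subseteq R_{\rm A}(E)$. The first inclusion is an equality if no score is attainable by two different agents. Indeed, the two minima over $D$ then differ, and they decide the leximin comparison.

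## 4 Central Properties

Properties 1–5 are those of [1]. The strong form of Property 1 is mentioned there but not imposed. The strong form of Property 3 is the usual consistency axiom [10].

**Property 1 (Safe Concatenation).** If $X\in R(E)$ and $Y\in R(F)$, then some $W\in R(E\circ F)$ has $\min(E\circ F,W)\ge\min(E\circ F,X\circ Y)$. *Strong* Safe Concatenation requires this of every $W\in R(E\circ F)$.

**Property 2 (Safe Union).** Let $E,F$ have disjoint agents and equally many levels. On each level, unite the candidate sets, add the committee sizes, and set missing utilities to zero. If the result is an election, then for all $X\in R(E)$ and $Y\in R(F)$ it has a winner whose minimum score is at least that of the level-wise union of $X$ and $Y$.

**Property 3 (Sub-Consistency).** $R(E)\cap R(F)\subseteq R(E+F)$. The strong form, *Consistency*, requires equality whenever the intersection is nonempty.

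**Property 4 (Pareto Efficiency).** No winner is *dominated*, that is, no sequence gives all agents at least as much and some agent more.

**Property 5 (Independent Groups).** $R(E\oplus F)=R(E)\times R(F)$ whenever no agent is idle.

Let $\Gamma=\prod_t\operatorname{Sym}(C_t)$ be the group that permutes the candidates within each level. A rule is *anonymous* if renaming agents does not affect it. It is *neutral* if $R(\pi E)=\pi R(E)$ for all $\pi\in\Gamma$, and *symmetric* if it is both.

**Definition 2.** A rule is *regular* if it is symmetric, satisfies Independent Groups, and satisfies at least one of

- **(a)** Consistency and Safe Concatenation;
- **(b)** Sub-Consistency and Strong Safe Concatenation.

The rule $R_\Sigma$ satisfies (a), and $R_{\rm lex}$ satisfies both (a) and (b). Our last property is used only in Section 7.

**Property 6 (Histogram Indifference).** If $X\in R(E)$ and $\operatorname{hist}(E,Y)=\operatorname{hist}(E,X)$, then $Y\in R(E)$.

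## 5 Shortlists

We first describe regular rules without assuming efficiency.

**Theorem 1.** *For every regular rule $R$ there is a unique symmetric, consistent rule $g$ for one-level elections such that the following holds. For every election $E$ with levels $E_1,\dots,E_\tau$, the set $G(E)=g(E_1)\times\dots\times g(E_\tau)$ satisfies*
$$R(E)\subseteq G(E)\qquad\text{and}\qquad\max_{X\in R(E)}\min(E,X)=\max_{X\in G(E)}\min(E,X).$$
*In case (b), every winner attains this maximum. Conversely, every symmetric, consistent $g$ arises from a regular rule that satisfies both (a) and (b).*

Fix a regular rule $R$. By anonymity, we may give added agents fresh names.

**Balanced Elections.** An election is *balanced* if its multiset of ballots is $\Gamma$-invariant. Since $\Gamma$ is transitive on sequences, every sequence wins a balanced election. By Sub-Consistency, *adding a balanced election preserves all winners*.

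Sums of balanced elections are balanced, and so are their paddings and their restrictions to fewer levels. Agents who have positive utility only on one-candidate levels, including idle agents, form a balanced election.

For every $E$, the election $\bar E=\sum_{\pi\ne\mathrm{id}}\pi E$ makes $E+\bar E$ balanced. In particular, every ballot occurs in a balanced election. To *plant* a ballot is to add such an election.

**Locks.** Let $Y$ be a sequence for some of the levels. A *fan* of $Y$ is an agent who approves $Y$. Its score is at most $|Y|$, with equality exactly for the sequences that extend $Y$.

An *$h$-lock* for a fan $o$ of $Y$ is a bonus block that gives bonus $h$ to $o$ and bonus $h+|Y|$ to everyone else. Once it is attached, all scores are at least $h$, and $o$ is least satisfied under every sequence.

**Lemma 1.** *Let $H=H_1\circ\dots\circ H_r$, and let $W_i\in R(H_i)$ be such that $W_1\circ\dots\circ W_r$ extends $Y$. If $H$ contains a fan $o$ of $Y$ and $B$ is an $h$-lock for $o$, then $H\circ B$ and $B\circ H$ each have a winner extending $Y$.*

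*Proof.* In $H_i\circ\dots\circ H_r\circ B$, the minimum score is always the score of $o$. Start from the only sequence of $B$ and apply Safe Concatenation for $i=r,\dots,1$. Step $i$ yields a winner in which $o$ gets at least $h$ plus its score under $W_i\circ\dots\circ W_r$. For $i=1$ this is $h+|Y|$, so the winner extends $Y$. The argument for $B\circ H$ is symmetric. ∎

**Reachability.** A *context* of $E$ is an election $L\circ(E+N)\circ F$ with $N$ balanced. Any of $L,N,F$ may be absent. A sequence of $E$ is *reachable* if some winner of some context extends it. From now on, $G(E)$ denotes the set of reachable sequences.

Clearly $G$ is symmetric and $R(E)\subseteq G(E)$. Adding a balanced election to a context gives a context and preserves its winners. Hence
$$G(E+N)=G(E)\quad\text{for balanced }N.\tag{1}$$

The next lemma is the core of the proof. Whatever the rule does for the worst-off agent in some context, it must match without any context.

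**Lemma 2.** *If $Y\in G(E)$, then some $X\in R(E)$ has $\min(E,X)\ge\min(E,Y)$. In case (b), every $X\in R(E)$ does.*

*Proof.* Let $h=\min(E,Y)$. We may assume $h>0$, so $E$ has no idle agent. Let $H=L\circ(E+N)\circ F$ be a context with a winner $W$ extending $Y$. By planting a fan of $Y$, prepending an $h$-lock, and applying Lemma 1, we may assume that $L$ starts with $h$ one-candidate levels. Rename the agents of $H$ so that they are disjoint from those of $E$.

Fix any $X\in R(E)$. Obtain $H'$ from $H$ by adding a padded copy of $\bar E$ and planting a fan $o$ of $X$. Let $B$ be an $h$-lock for $o$. The restriction of $H'$ to the levels of $E$ is balanced, so $X$ wins there. Cut $H'$ before and after these levels, and take arbitrary winners of the outer parts. By Lemma 1, $H'\circ B$ has a winner $Z$ extending $X$.

On the frame of $H'\circ B$, define $E^*=P\oplus E\oplus Q$ as follows. The election $P$ has the levels of $L$ and one agent, who approves the candidates of the first $h$ levels. The election $Q$ has the levels of $F$ and $B$ and one agent, who approves $h$ candidates of $B$. Both are balanced. By Independent Groups, the winners of $E^*$ are exactly the extensions of winners of $E$. In particular,
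$$Z\in R(E^*)\cap R(H'\circ B).\tag{2}$$

Now let $J=E^*+(H'\circ B)$. Deleting the levels of $B$ from $J$ leaves $H$ together with the padded $E+\bar E$, the planted election, and the agents of $P$ and $Q$. This is $H$ plus a balanced election, so $W$ wins it.

In $J$, the sequence $W$ gives everyone at least $h$. The agents of $E$ get this from $Y$, and all others get it from one-candidate levels. By Safe Concatenation, some winner of $J$ has minimum score at least $h$. In case (b), all winners do.

In case (a), this winner lies in $R(E^*)$ by (2) and Consistency. Its restriction to the levels of $E$ is the required sequence. In case (b), $Z$ wins $J$ by (2) and Sub-Consistency, so $\min(E,X)\ge h$. ∎

**Lemma 3.** $G(E_1\circ E_2)=G(E_1)\times G(E_2)$.

*Proof.* A context of $E_1\circ E_2$ is a context of each part, which gives "$\subseteq$".

For the converse, we first show that each $Y\in G(E)$ is reached in a context that ends with the levels of $E$. Let $M=L\circ(E+N)$, let a winner of $M\circ F$ extend $Y$, and let $V$ be its restriction to $M$. By planting, we may assume that $M\circ F$ contains a fan of $V$. Let $B$ be a lock for this fan. By Lemma 1, some winner of $B\circ M\circ F$ extends $V$, so $V\in G(B\circ M)$. As $V$ uniquely maximizes the minimum in $B\circ M$, Lemma 2 gives $V\in R(B\circ M)$. This is the desired context. Symmetrically, $Y$ is reached in a context that starts with the levels of $E$.

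Now let $Y_i\in G(E_i)$ for $i=1,2$. Choose contexts $H_1=L\circ(E_1+N_1)$ and $H_2=(E_2+N_2)\circ F$ with winners $W_i$ extending $Y_i$, where $N_1$ and $N_2$ have disjoint agents. Add the agents of $N_2$ to $H_1$ as idle agents, and likewise those of $N_1$ to $H_2$. Then $H_1\circ H_2$ is a context of $E_1\circ E_2$.

Plant a fan of $Y_1\circ Y_2$ in this context. Each $W_i$ still wins its part. By Lemma 1, appending a lock gives a context with a winner extending $Y_1\circ Y_2$. ∎

Let $g$ be the restriction of $G$ to one-level elections. By Lemma 3, $G$ has the product form stated in Theorem 1. Together with (1) and Lemma 2, this also gives:

**(L)** If $Y\in G(E)$, then $Y$ wins after we plant a fan of $Y$ in $E$ and append a lock for it.

**Lemma 4.** *The rule $g$ is consistent.*

*Proof.* Let $X\in g(P)\cap g(Q)$. Apply (L) to $P$ and to $Q$, using locks with the same frame. Then $X$ wins both resulting elections, and hence their sum. This sum is a context of $P+Q$, so $X\in g(P+Q)$.

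It remains to rule out a committee $Y\in g(P+Q)\setminus g(P)$; the case of $g(Q)$ is symmetric. Let $k$ be the committee size and $m=k+2$. For each $Z\in g(P)^m\setminus\{X^m\}$ we construct an approval ballot whose scores satisfy
$$s(Z)<s(X^m)<s(Y^m).\tag{3}$$
On one level $i$ with $Z_i\ne X$, approve $X$. On each other level $j$, approve some $c\in Y\setminus Z_j$ and, if $c\in X$, also some $d\in Y\setminus X$.

On level $i$, the committee $Z_i$ scores less than $X$, and $Y$ scores at most $k$ less than $X$. On each of the other $k+1$ levels, $Z_j$ scores at most as much as $X$, and $Y$ scores one more than $X$. This proves (3).

Plant these ballots and a fan of $Y^m$ in $P^m$. Designate one agent for each of them as a *tester*. For a large $h$, append a bonus block that raises each tester's score under $X^m$ to exactly $h$ and gives everyone else bonus $h+1$. In the resulting election $P'$, the minimum score is

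- exactly $h$ under $X^m$,
- less than $h$ under every other member of $G(P')=g(P)^m$, and
- at least $h+1$ under $Y^m$.

By Lemma 2, $X^m$ wins $P'$. No winner of $P'$ has minimum score above $h$.

Obtain $Q'$ from $Q^m$ by planting a fan of $X^m$ and appending an $(h+1)$-lock. We take the two bonus blocks long enough to share a frame. By (L), $X^m$ wins $Q'$.

The sequence $Y^m$ lies in $G(P'+Q')=g(P+Q)^m$ and has minimum score at least $h+1$ in $P'+Q'$. By Lemma 2, so does some winner of $P'+Q'$, and in case (b) every winner. In case (a), this winner also wins $P'$, a contradiction. In case (b), $X^m$ wins $P'+Q'$ with minimum score $h$, again a contradiction. ∎

*Proof of Theorem 1.* Lemmas 2–4 give existence.

For uniqueness, let $g'$ also have the stated properties. Symmetry and Consistency give $g'(P+N)=g'(P)$ for balanced $N$. So every winner of a context of $P$ selects a committee from $g'(P)$, and $g(P)\subseteq g'(P)$. Given $Y\in g'(P)$, plant a fan of $Y$ and append a lock. Then $Y$ is shortlisted by $g'$ and uniquely maximizes the minimum, so it wins. Hence $Y\in g(P)$.

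Conversely, given $g$, select the members of $\prod_tg(E_t)$ with lexicographically smallest histogram. This rule is symmetric. It satisfies Strong Safe Concatenation because a concatenation of winners is shortlisted. If $E$ and $F$ share a winner, the shortlists of $E+F$ are the intersections of their shortlists. Idle agents do not affect $g$, so the levels of $E\oplus F$ keep their shortlists. Since histograms add, Consistency and Independent Groups follow. ∎

## 6 The Dichotomy

**Theorem 2.** *Every regular, Pareto efficient rule $R$ refines $R_\Sigma$ or refines $R_{\rm A}$. It satisfies Safe Union if and only if it refines $R_{\rm A}$. If it refines $R_{\rm A}$ and is consistent, then it refines $R_{\rm dis}$.*

Fix such a rule $R$, and let $g$ be as in Theorem 1. We first show that excluding a single committee in a single election commits the rule to the sum in all elections.

**Lemma 5.** *Either $g(P)\subseteq R_\Sigma(P)$ for all one-level elections $P$, or $g$ always selects all committees.*

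*Proof.* Suppose neither holds. Then there are one-level elections $P,Q$ and committees $X,X',Y$ with
$$X'\in g(P),\qquad\operatorname{sum}(P,X)>\operatorname{sum}(P,X'),\qquad Y\notin g(Q).$$
Plant a fan of $Y$ in $Q$, and let $c$ be the sum of all utilities in the resulting election. Let $k$ be the committee size of $P$. Replace $P$ by the sum of $kc+1$ copies of itself, and then plant a fan of $X'$.

By (1) and Lemma 4, we still have $X'\in g(P)$ and $Y\notin g(Q)$. A balanced election gives all committees the same sum, so now
$$\operatorname{sum}(P,X)-\operatorname{sum}(P,X')\ge kc+1.\tag{4}$$

Rename agents and add idle ones so that $P$ and $Q$ both have the agents $o,1,\dots,n$, where $o$ is the planted fan in each. Obtain $F_j$ from $P\circ Q^k$ by shifting the ballots of $1,\dots,n$ cyclically by $j$ places. Let $E=F_1\circ\dots\circ F_n\circ B$. The block $B$ gives nothing to $o$ and gives the others so large a bonus that $o$ is always least satisfied.

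By Theorem 1, some winner $Z$ of $E$ maximizes the score of $o$ over $G(E)$. Thus $Z$ selects $X'$ on every copy of $P$. It selects a committee other than $Y$ on every copy of $Q$. Replace all these choices by $X$ and $Y$, respectively.

In each $F_j$, agent $o$ loses at most $k$ on $P$ and gains at least 1 on each of the $k$ copies of $Q$. So $o$ is no worse off. Every other agent holds each of the ballots $1,\dots,n$ in exactly one $F_j$. By (4), and since $o$ does not gain on $P$, such an agent gains at least $kc+1$ in total on the copies of $P$. It loses at most $kc$ on the copies of $Q$. Hence $Z$ is dominated, a contradiction. ∎

**Lemma 6.** *If $g$ always selects all committees, then $R$ refines $R_{\rm A}$.*

*Proof.* In case (b) this is part of Theorem 1, so assume (a). Let $X\in R(E)$, and let $h$ be the optimal minimum score in $E$. We may assume $h>0$, so no agent is idle.

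Let $Q$ be a bonus block of $h$ levels with one agent, who approves all its candidates. Then $X$ wins $E\oplus Q$. Add an agent who approves $X$ and the whole block. By Pareto Efficiency, $X$ is the only winner for this agent alone. By Consistency, it is the only winner of the enlarged election. Some sequence has minimum score at least $h$ there, so by Theorem 1, $X$ does too. ∎

**Lemma 7.** *If $R$ is consistent and refines $R_{\rm A}$, then it refines $R_{\rm dis}$.*

*Proof.* Suppose that $Y$ beats $X\in R(E)$. Let $D$ be the set of agents whose scores differ, and let $\mu=\min_{a\in D}s_a(X)$. By Consistency, we may delete all idle agents. As in Lemma 6, we may then pass to $E\oplus Q$, where $Q$ is a block of $\mu+1$ levels approved by one new agent.

Write the resulting election as $E=E_0+E_=+E_{\ne}$. The part $E_{\ne}$ consists of $D$. The part $E_0$ consists of the agents with score zero under both $X$ and $Y$. The part $E_=$ consists of the rest.

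Let $\sigma\in\Gamma$ be an involution that exchanges $X_t\setminus Y_t$ with $Y_t\setminus X_t$ on each level and fixes all other candidates. It exchanges $X$ and $Y$ and fixes every ballot of $E_0$.

For each sequence $Z\notin\{X,Y\}$, choose $c\in X\setminus Z$ and $d\in Y\setminus Z$. If one of them lies in $X\cap Y$, form the ballot that approves only that one. Otherwise, form the ballot that approves both. This ballot has score 1 under $X$ and $Y$, and score 0 under $Z$.

Let $K$ consist of these ballots and their $\sigma$-images. Let $K'$ be a copy of $K$ whose agents also have bonus $\mu$ in the block. Let $F_X$ and $F_Y$ be single agents who approve the whole block together with $X$ and $Y$, respectively. We claim that
$$R(E_=+K+F_Y)=\{Y\}\qquad\text{and}\qquad R(E_{\ne}+K'+F_X)=\{Y\}.$$
In the first election, exactly $X$ and $Y$ have positive minimum score, and $Y$ dominates $X$. In the second, $Y$ has minimum score at least $\mu+1$, while every other sequence has minimum score at most $\mu$. This proves the claim.

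Put $E_1=E_=+E_{\ne}$ and $V=K+K'+F_X+F_Y$. Consistency gives $R(E_1+V)=\{Y\}$. Since $V$ is $\sigma$-invariant, symmetry gives $R(\sigma E_1+V)=\{X\}$. As $X\in R(E)$, Consistency now gives
$$R(E_0+E_1+\sigma E_1+V)=\{X\}.$$
This election is $\sigma$-invariant, so $Y$ must win it too, a contradiction. ∎

*Proof of Theorem 2.* Lemmas 5–7 give everything except the statement on Safe Union. A refinement of $R_{\rm A}$ satisfies Safe Union, because a union of winners can be filled up to a sequence without lowering any score.

A refinement of $R_\Sigma$ violates it. Take two one-level elections with committee size 1. In the first, three agents approve $\{x,y\}$, $\{x,y\}$, and $\{x\}$. In the second, one agent approves the only candidate $z$. The united winners $\{x,z\}$ have minimum score 1. The united election elects only $\{x,y\}$, which has minimum score 0. ∎

Discrimin cannot be replaced by leximin in Theorem 2. Give each agent the weight $1/(1+w)$, where $w$ is the sum of all its utilities, and lexicographically minimize the weighted histogram. This rule is symmetric and Pareto efficient, and it refines $R_{\rm A}$. It satisfies Consistency and Independent Groups because weighted histograms add and padding preserves weights. Yet for the ballots $(1,2)$ and $(3,1)$ over two candidates $x,y$, it elects $y$, whereas $R_{\rm lex}$ elects $x$.

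**Proposition 1 (★).** *The dichotomy fails if any one of the following is dropped: anonymity, neutrality, Pareto Efficiency, Independent Groups, the concatenation property, or the consistency property. It also fails for symmetric rules that satisfy Properties 1–5 only in their original forms.*

## 7 Histogram Rules

Under Histogram Indifference we can list all solutions. We need neither symmetry nor any form of consistency.

**Theorem 3.** *Let $R$ satisfy Histogram Indifference, Pareto Efficiency, Independent Groups, and Safe Concatenation. Then, on the elections without idle agents, $R$ equals $R_{\rm lex}$ or equals $R_{\Sigma,r}$ for some $r\in\mathbb N_0\cup\{\infty\}$. All these rules have the four properties. If $R$ also satisfies Safe Union, then it equals $R_{\rm lex}$ on those elections.*

*Proof.* Each listed rule lexicographically optimizes a linear function of the histogram. This gives Histogram Indifference and Independent Groups. Pareto Efficiency is clear, as is Safe Concatenation for $R_{\rm lex}$. A concatenation of winners of $R_{\Sigma,r}$ maximizes the sum. Moreover, $R_{\Sigma,r}$ selects all winners of $R_{\Sigma,\infty}$, which have the largest minimum among the sum maximizers. So $R_{\Sigma,r}$ satisfies Safe Concatenation.

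Now let $R$ have the four properties.

*Step 1: $R$ maximizes an order on histograms.* Let $e_0,e_1,\dots$ be the unit vectors and $d_i=e_{i+1}-e_i$. The $d_i$ form a basis of the group $\Lambda$ of finitely supported integer vectors whose entries sum to zero.

A *test* for $v\in\Lambda$ is an election without idle agents that has exactly two sequences $x,y$, with $\operatorname{hist}(x)-\operatorname{hist}(y)=v$. The *standard test* for $v=\sum_iv_id_i$ has one level with candidates $x,y$, followed by a bonus block. For each $i$ it has $|v_i|$ agents with bonus $i$. They approve $x$ if $v_i>0$, and $y$ if $v_i<0$. For $v=0$, take one agent who approves both.

Write $v\succeq0$ if $v=\operatorname{hist}(E',X')-\operatorname{hist}(E',Y')$ for some election $E'$ without idle agents, some $X'\in R(E')$, and some $Y'$. Call $E'$ a *witness*. We claim that, for $E$ without idle agents,
$$X\in R(E)\ \text{ and }\ v=\operatorname{hist}(E,Y)-\operatorname{hist}(E,X)\succeq0\quad\Longrightarrow\quad Y\in R(E).\tag{5}$$
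Suppose first that a witness $E'$ shares no agent with $E$. Then $X\circ X'$ wins $E\oplus E'$ and has the same histogram as $Y\circ Y'$. So $Y\circ Y'$ wins too, and $Y\in R(E)$.

This case shows that $x$ wins every test for $v$ that is disjoint from a witness: if $y$ wins it, then so does $x$. Such a test is itself a witness. Hence witnesses can always be chosen on fresh agents, and (5) follows in general.

Combining witnesses by $\oplus$ shows that $\{v:v\succeq0\}$ is closed under addition. Tests show that it contains $v$ or $-v$ for every $v$. Thus $v\succeq w:\Leftrightarrow v-w\succeq0$ is a total preorder on $\Lambda$ that is compatible with addition. We write $\succ$ and $\sim$ for its strict and symmetric parts.

By (5), $X$ wins an election without idle agents if and only if $\operatorname{hist}(X)-\operatorname{hist}(Y)\succeq0$ for all $Y$. Pareto Efficiency, applied to the standard test for $d_i$, gives $d_i\succ0$.

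*Step 2: A cancellation law.* Let $z$ be an integer combination of $d_{i+1},d_{i+2},\dots$, and let $M,p,q\in\mathbb N_0$. We claim that
$$d_i+z+M(d_p-d_q)\succeq0\quad\Longrightarrow\quad d_i+z\succeq0.\tag{6}$$
Take the standard test for $d_i+z$. Add $M$ agents with bonus $p$ who approve $x$, and $M$ agents with bonus $q$ who approve $y$. By the premise, $x$ wins.

Append a block that raises the bonuses of these $2M$ agents to a common value above $i$ and gives the others nothing. The result is a test for $d_i+z$. In it, $x$ has minimum score $i+1$ and $y$ has minimum score $i$. By Safe Concatenation, $x$ wins. This proves (6).

*Step 3: The possible orders.* Put $\varepsilon_i=d_i-d_{i+1}$. Let $|v|$ denote one of $\pm v$ that is $\succeq0$. Write $v\gg w$ if $v\succ Nw$ for all $N\in\mathbb N_0$.

The vector $\varepsilon_i-N|\varepsilon_{i+1}|$ has the form $d_i+z$. It becomes $\succeq0$ after adding $N+1$ times the larger of $|\varepsilon_i|$ and $|\varepsilon_{i+1}|$, which has the form $d_p-d_q$. So (6) gives
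$$\varepsilon_i\succeq N|\varepsilon_{i+1}|\qquad\text{for all }i,N\in\mathbb N_0.\tag{7}$$
In particular, all $\varepsilon_i\succeq0$, and $d_0\succeq d_1\succeq\cdots$. There are two cases.

Suppose that $M\varepsilon_0\succeq d_0$ for some $M\in\mathbb N_0$. Then $d_i-Nd_{i+1}+NM\varepsilon_0\succeq0$ for all $i$ and $N$. By (6), $d_i\succeq Nd_{i+1}$ for all $N$, so $d_i\gg d_{i+1}$. The sign of $v=\sum_iv_id_i$ is therefore the sign of its first nonzero coefficient $v_i$. The first nonzero entry of $v$ is $-v_i$. Hence $R$ is $R_{\rm lex}$ on elections without idle agents.

Otherwise $d_0\gg\varepsilon_0$. Let $r$ be the first index with $\varepsilon_r\sim0$, or $\infty$ if there is none. By (7), $\varepsilon_i\gg\varepsilon_{i+1}$ for $i<r$, and $\varepsilon_i\sim0$ for $i\ge r$. The vectors $d_0,\varepsilon_0,\varepsilon_1,\dots$ also form a basis of $\Lambda$, so we can write
$$v=\operatorname{hist}(X)-\operatorname{hist}(Y)=\lambda d_0+\sum_i\lambda_i\varepsilon_i.$$
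Applying the linear map $e_i\mapsto i$ shows that $\lambda=\operatorname{sum}(X)-\operatorname{sum}(Y)$. The sign of $v$ is that of the first nonzero number among $\lambda$ and the $\lambda_i$ with $i<r$. If there is none, then $v\sim0$.

If $\lambda=0$ and $\lambda_i$ is the first nonzero coefficient, then the first nonzero entry of $v$ has index $i$ and equals $-\lambda_i$, because $\varepsilon_i=-e_i+2e_{i+1}-e_{i+2}$. Hence $R$ is $R_{\Sigma,r}$ on elections without idle agents.

Finally, the counterexample to Safe Union in Section 6 has no idle agents, so it excludes every $R_{\Sigma,r}$. ∎

**Remark 1.** The proofs of Theorems 1–3 use only permuted copies of given ballots, new ballots with utilities in $\{0,1\}$, copies of given levels, and new levels with committee size 1. The theorems therefore also hold for rules defined only on approval elections, where approval sets may be empty. Apart from the statements on Safe Union, they also hold for rules defined only when all $k_t=1$, with either approval or general utilities. In each case, contexts range over the smaller domain.

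## 8 Epilogue

Our results explain why leximin and the sum rule lead the comparison in [1].

- A regular, Pareto efficient rule must choose between the sum and the minimum once, for all elections. A group that wants a trade-off has to give up one of the assumptions.
- Safe Union decides between the two. With Histogram Indifference, the properties of [1] identify leximin on all elections without idle agents.

Two questions remain open. Is every consistent rule on the egalitarian side a weighted leximin rule, up to ties? And what replaces Theorem 1 for rules that always return a single winner, and hence cannot be neutral?

## Appendix: Proof of Proposition 1

Let $S$ be the Saturday election of Example 1. Obtain $S'$ by appending a one-candidate level that both agents approve. In both elections, only $x$ maximizes the sum and only $z$ maximizes the minimum. Each rule below has the remaining properties and refines neither $R_\Sigma$ nor $R_{\rm A}$.

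**Without a strong form.** Select all undominated sequences. This rule selects all winners of $R_{\rm lex}$, so it satisfies Safe Concatenation and Safe Union. A sequence dominated in $E+F$ is dominated in $E$ or in $F$, which gives Sub-Consistency. The other properties are immediate. The rule selects $y$ in $S$.

**Without Pareto Efficiency.** Select all sequences. This rule satisfies (a).

**Without the concatenation property.** Maximize $\sum_a\log(1+s_a(X))$. Additivity over agents gives Consistency and Independent Groups. The rule selects $y$ in $S$.

**Without anonymity.** Maximize the sum in which Ann's score counts three times. This rule satisfies (a) and Independent Groups for the same reasons as $R_\Sigma$. It selects $y$ in $S$.

**Without Independent Groups.** Use $R_\Sigma$ if $\tau=1$, and $R_{\rm lex}$ otherwise. Consistency concerns a fixed frame, and every concatenation has at least two levels, so (a) and (b) hold. The rule selects $x$ in $S$ and $z$ in $S'$.

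The last two rules restrict the committees on some levels and then apply leximin to the permitted sequences. For both, $\oplus$ leaves the restrictions unchanged, and concatenation can only lift them. So both satisfy Independent Groups and Strong Safe Concatenation. For both, a sequence that dominates a permitted sequence is itself permitted, which gives Pareto Efficiency.

**Without the consistency property.** Call a level *isolated* if no agent has positive utility both there and on another level. On isolated levels, permit only committees of maximum sum. This rule is symmetric. It selects $x$ in $S$ and $z$ in $S'$.

**Without neutrality.** Fix a candidate name $c^*$. Call a level with $k_t=1$ and $c^*\in C_t$ *claimed* if some agent has utility 2 for $c^*$ there, utility 1 for the level's other candidates, and utility 0 on all other levels. On claimed levels, permit only $\{c^*\}$. This rule is anonymous. The permitted sequences of $E+F$ are those permitted in both $E$ and $F$, so the rule is consistent. For the ballots $(2,1)$ and $(0,5)$ over $c^*$ and one other candidate, it selects $c^*$, which maximizes neither the sum nor the minimum. ∎
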